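# Instability of greedy decision trees and the failure of leave-one-out cross-validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation is a standard way to estimate the error of a classifier. Kearns and Ron (1997) proved a *sanity-check bound* for empirical risk minimization: in the worst case, leave-one-out is not much less accurate than the training error. They asked for such a bound for popular heuristics like C4.5. We show that none exists for C4.5, CART or ID3.

For every large sample size $m$, we construct a distribution on which these algorithms have generalization error $1/2+o(1)$. The leave-one-out estimate is $o(1)$ with constant probability, and $1-o(1)$ with constant probability. This happens already for trees with about $(\ln m)^3$ leaves over $m^{o(1)}$ binary features, whose training error is accurate to within $(\ln m)^2/\sqrt m$. With more features it happens for every larger size limit, and for fully grown trees. The result holds under every tie-breaking rule and survives C4.5's pruning. The proof puts almost all probability in one leaf and makes the other splits compute that leaf's label.

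## 1 Introduction

An error estimate is useful only if it is close to the error of the classifier that was actually trained. Leave-one-out is almost unbiased for every learning algorithm, but its accuracy on a given sample depends on how the algorithm reacts to the removal of one example.

The first distribution-free guarantees concerned nearest neighbors and other local rules (Rogers and Wagner, 1978; Devroye and Wagner, 1979). They rest on hypothesis stability, which Bousquet and Elisseeff (2002) later developed into a general theory. Kearns and Ron (1999) proposed a minimal requirement for algorithms that use a class of VC dimension $V$: leave-one-out should be accurate to roughly $\sqrt{V/m}$, as the training error is. They proved this for empirical risk minimization. Among their closing open problems, they asked for such bounds for heuristics like C4.5 and backpropagation.

The known failures of leave-one-out do not answer this question. Kearns and Ron obtained a constant gap for an artificial algorithm that computes the parity of the labels. The majority rule fails on exactly balanced samples (Kohavi, 1995), but these have probability $O(m^{-1/2})$. Accordingly, the lower bound that Nachum, Urbanke and Weinberger (2025, 2026) derive from the majority rule gives a mean squared error of order $m^{-1/2}$ for leave-one-out, which still vanishes. Austin, Pe'er and Korem (2024) stress that the class balance of a training fold reveals the held-out label. Trees have long been regarded as unstable (Breiman, 1996; Dwyer and Holte, 2007), and Hara and Yoshida (2023) designed a stable alternative. To our knowledge, it has remained open whether this instability can invalidate leave-one-out on i.i.d. data.

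We start from an idea of Arsov, Pavlovski and Kocarev (2019): the effect of a deletion on a tree is governed by the probability of the leaf containing the deleted example. They use it to argue for stability, treating the partition as unchanged by the deletion. We use it in the opposite direction. If one leaf has probability $1-o(1)$, its label determines the leave-one-out estimate. The remaining leaves are then free to serve another purpose, and we use them to make that label sensitive to a single example. Our contributions are the following:

1. We show that greedy splitting can execute a program that repeatedly tests and shifts the class balance of a node. One construction works for the Gini index, information gain and gain ratio.
2. We deduce that leave-one-out misses the generalization error by $1/2-o(1)$ with constant probability, for every size limit of at least $(\ln m)^3$. This answers the question of Kearns and Ron for C4.5 in the negative.
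3. We show that the worst-case hypothesis stability of these algorithms does not tend to zero.

Gadgets that steer a simple heuristic are familiar from worst-case analysis, for example of $k$-means (Vattani, 2011). Here the input is a random sample, so the gadgets must detect one example although their own sizes are random.

Section 2 defines the learners. Section 3 constructs the distribution and analyzes the trees grown on it. Section 4 derives the lower bounds, and Section 5 concludes.

## 2 Prerequisites and notation

A training set $\mathcal D=(z_i=(x_i,y_i))_{i=1}^m$ is drawn i.i.d. from a distribution on $\{0,1\}^d\times\{-1,+1\}$. Removing $z_i$ gives $\mathcal D^{\setminus i}$. The learned classifier is $f_{\mathcal D}$, and $\ell(f,z)=\mathbf 1[f(x)\ne y]$. A learner may use random bits that are independent of the data.

**Definition 2.1 (Errors).** The generalization, training and leave-one-out errors are
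$$R_{gen}=\mathbf E_z[\ell(f_{\mathcal D},z)],\qquad R_{emp}=\frac1m\sum_i\ell(f_{\mathcal D},z_i),\qquad R_{loo}=\frac1m\sum_i\ell(f_{\mathcal D^{\setminus i}},z_i).$$

**Definition 2.2 (Hypothesis stability).**
$$\beta_h=\max_i\mathbf E_{\mathcal D,z}\big|\ell(f_{\mathcal D},z)-\ell(f_{\mathcal D^{\setminus i}},z)\big|.$$

The *imbalance* of a set of examples is its number of positives minus its number of negatives. A nonempty set is *pure* if its labels agree. We identify a feature with the set on which it equals 1.

Let $H$ be the binary entropy in bits. Let $\varphi(x)=x^2$ for the Gini index and $\varphi(x)=1-H((1+x)/2)$ for entropy. In both cases $\varphi$ is even, $\varphi(0)=0$, $\varphi(1)=1$, $\varphi''\ge1$ and $\varphi(x)\le x^2$.

**Definition 2.3 (Gain and gain ratio).** Consider a node with $N$ examples and imbalance $\Delta$. Suppose a feature contains $s$ of these examples, with imbalance $\delta$. We call $s$ its *size*. Its gain and gain ratio are
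$$g=s\,\varphi\Big(\frac\delta s\Big)+(N-s)\,\varphi\Big(\frac{\Delta-\delta}{N-s}\Big)-N\varphi\Big(\frac\Delta N\Big),\qquad \rho=\frac{g}{N H(s/N)}.$$
One feature *beats* another if it has both strictly larger $g$ and strictly larger $\rho$.

Fix constants $r_0\ge1$ and $C_0\ge0$. A feature is *admissible* at a node if $\min(s,N-s)\ge r_0$. We only compare admissible features.

**Definition 2.4 (Greedy learner).** A greedy learner has a leaf limit $v\le\infty$ and a depth limit $h\le\infty$, and works in two steps.

- *Growing.* It splits impure leaves in any order, each time by an admissible feature that no admissible feature beats. It does not stop while the limits allow an admissible split of positive gain. Leaves take their majority label.
- *Pruning (optional).* It repeatedly replaces a subtree by a leaf or by the subtree of its more populous child, relabeling leaves by majority. In total, this increases the number of training errors by at most
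$$m^{0.55}+C_0\sum_l\sqrt{N_l},\tag{1}$$
where $N_l$ are the leaf sizes of the grown tree.

The learner *breaks ties by index* if, among features with equal $g$ and equal $\rho$, it prefers the first.

The growing step covers CART (Breiman et al., 1984) and ID3 (Quinlan, 1986), which maximize $g$. It also covers C4.5 (Quinlan, 1993), which maximizes $\rho$ among features of at least average gain. All are understood in exact arithmetic.

C4.5's error-based pruning, including subtree raising, satisfies (1). It estimates the errors of a leaf by its training errors plus a nonnegative term of order at most $\sqrt{N_l}$. Each operation that it accepts removes a leaf and raises the total estimate by at most a constant. Cost-complexity pruning satisfies (1) when its penalty is at most $\max(C_0,m^{0.55}/v)$ errors per leaf.

The *spine* of a tree is the path on which every tested feature equals 0. We call its end the *heavy leaf*. A split on the spine *removes* the examples in the chosen feature.

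Throughout, $m$ is sufficiently large in terms of $r_0$ and $C_0$, and
$$L=\ln m,\quad \kappa=\lceil\ln L\rceil,\quad k=\kappa^5,\quad u=\kappa^6,\quad w=\kappa^8,\quad P=L^{1.2},\quad \lambda=2P+4w+2u.$$

## 3 Instability of greedy decision trees

We begin with the behavior that we want a tree to imitate.

**Example 3.1 (Parity rule; Kearns and Ron, 1999).** Suppose both labels have probability $1/2$. Output the constant $+1$ if the number of positive examples is even, and the constant $-1$ otherwise. Then $R_{gen}=1/2$. If the number of positives is odd, every deleted example is classified correctly, so $R_{loo}=0$. If it is even, $R_{loo}=1$.

Our tree will use the imbalance of the current spine node as a counter. A choice between $k$ positive and $k$ negative examples reveals the exact sign of the counter, and the outcome triggers removals that shift it. A search brings the counter near zero, where deleting a positive example and deleting a negative one can lead to different tests. A last, large shift fixes the label of the heavy leaf.

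### 3.1 Comparing two splits

**Lemma 3.1 (Exact comparisons).** The following hold at every impure node, and also with the labels interchanged.

(a) If $\Delta>0$, a pure negative feature beats every feature of the same size that contains a positive example.

(b) Suppose $F'$ has $\delta/s>\Delta/N$. If $F$ has at least as many positives and at most as many negatives as $F'$, with one inequality strict, then $F$ beats $F'$.

*Proof.* (a) At fixed $s$, the gain is convex in $\delta\in[-s,s]$. It is strictly larger at $-s$ than at $s$, because $|\Delta+s|>|\Delta-s|$. Thus $-s$ is its unique maximizer. The denominator of $\rho$ is fixed.

(b) Let the node have $N_+$ positives and $N_-$ negatives. View $g$ and $I=NH(s/N)$ as functions of the label counts $(s_+,s_-)\in[0,N_+]\times[0,N_-]$. Then $I$ is concave, and $g$ is convex and vanishes exactly on the diagonal $s_+/N_+=s_-/N_-$.

Prolong the segment from $F$ through $F'$ until it meets the diagonal at a point $O$. Since $g(O)=0<g(F')$, convexity gives $g(F)>g(F')$.

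The function $\psi=g-\rho(F')I$ is convex, and $\psi(O)\le0=\psi(F')$. Either $\psi(O)<0$, or $O$ is a corner. In the latter case $s$ varies along the segment, so $\psi$ is strictly convex on it. In both cases $\psi(F)>0$, which means $\rho(F)>\rho(F')$. ∎

**Lemma 3.2 (Comparisons in a nearly balanced node).** Suppose $N\ge m/2$ and $|\Delta|\le m^{0.65}$, and all features have size at most $m^{0.61}$.

(a) A pure feature of size $r$ beats every feature of size $s\le\min(r-1,k)$.

(b) A pure feature of size $r$ beats every feature with $|\delta|\le s/2$ and $\delta^2/s\le r/2$.

(c) A feature of size at least $P/2$, in which one label occurs $O(w)$ times, beats every feature of size at most $k$.

*Proof.* Put $x=\Delta/N$ and $x'=(\Delta-\delta)/(N-s)$. Both are $O(\eta)$, where $\eta=m^{-0.35}$, and $x'-x=(sx-\delta)/(N-s)$. Since $\varphi'(t)=O(|t|)$ near zero,
$$|(N-s)\varphi(x')-N\varphi(x)|=O(\eta|\delta|+s\eta^2).$$
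We have $s\eta^2\le m^{-0.09}$, $\delta^2/s\le s$, and $NH(s/N)=s\log_2(eN/s)(1+O(s/N))$. Hence
$$g=s\varphi(\delta/s)+O(m^{-0.04})(1+\delta^2/s),\qquad \rho=\frac{\varphi(\delta/s)+O(m^{-0.04})}{\log_2(eN/s)}.\tag{2}$$

In (a), the sizes differ by a factor of at least $1+1/k$. The denominators in (2) differ by a factor of at least $1+1/(3kL)$. Both differences outweigh the error terms.

In (b), the pure feature has gain $(1+o(1))r$ and ratio at least $(1-o(1))/\log_2m$. The other has gain at most $(1/2+o(1))r$ and ratio at most $(1/4+o(1))/(0.39\log_2m)$.

In (c), the large feature has $\varphi(\delta/s)\ge1-H(O(w/P))=1-o(1/L)$, so its gain is far larger than $k$. Its denominator in (2) is smaller by a factor of at least $1+1/(2L)$, so its ratio is larger too. ∎

### 3.2 The distribution

The distribution is supported on finitely many labeled *atoms*. Features are sets of atoms, and the input vector of an atom records which features contain it. Most of the construction consists of disjoint *blocks*. A block has one label, and its *mean* is $m$ times its probability. A block is a single atom unless stated otherwise.

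**Cascades.** A cascade of sign $\sigma$ is a sequence of levels $C_0,\dots,C_n$. Level $C_0$ is one block with label $\sigma$ and mean $u$. For $i\ge1$, level $C_i$ has label $(-1)^i\sigma$. It consists of one or two blocks, each having the same mean as the whole of $C_{i-1}$. We use two kinds:

- A *neutral* cascade has $n=1$ and one block in $C_1$. Its expected imbalance is zero.
- A *doubling* cascade of length $n$ has two blocks at each level $i\ge1$. Its expected imbalance is $\sigma u(1+2(-2)^n)/3$.

**The program.** The program is a layered directed graph of *states*. Every state $q$ except the terminal one has two outgoing edges, $(q,+)$ and $(q,-)$, which end in the next layer. Each edge $e=(q,\sigma)$ has its own cascade $(C_{e,i})$ of sign $\sigma$. There are three phases.

1. *Search.* Put $a_n=2^{n+1}u/3$. For each even $n$ with $L\le a_n\le4L\sqrt m$, in decreasing order, there are four layers of one state each. Their edges have doubling cascades of length $n$.
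2. *Walk.* There are layers $0,\dots,T$, where $T\le\kappa\lambda$, with $M=\lceil L^2\rceil$ states each. The search leads to a fixed state of layer 0. All edges leaving walk states have neutral cascades. We call their endpoints the *wiring*. Theorem 3.3 chooses $T$ and the wiring.
3. *Output.* The next layer has two states, $o_+$ and $o_-$, whose edges lead to the terminal state. Both edges of $o_b$ have doubling cascades. Their lengths are chosen so that the expected imbalance has sign $-b$ and absolute value in $[m^{0.6},5m^{0.6}]$.

**The other atoms.** Superscripts denote labels, and an omitted superscript denotes the union over both labels.

- Each nonterminal state $q$ has two *pools* $A_q^\pm$. These are blocks of mean $P$, each uniform on $\lceil L^8\rceil$ atoms.
- Each state except the first has a *lock*, made of two blocks $K_q^\pm$ of mean $w$. For the first state, $K_q=\emptyset$.
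- Each edge has a *ballast*, made of two blocks $W_e^\pm$ of mean $w$.
- The remaining probability goes to the *reservoir*. It has $m^3$ equally likely atoms for each label, weighted so that each label has total probability exactly $1/2$.

There are $O(L^4)$ blocks, and their total mean is $O(m^{0.6})$.

**The features.** There are four types.

| Type | Set of atoms |
|---|---|
| Test of $q$ | $K_q\cup S$, for any $k$ atoms $S$ from one pool of $q$ |
| Switch $F_e$ of an edge $e$ from $q$ to $q'$ | $A_q\cup W_e\cup C_{e,0}\cup K_{q'}$ |
| Cascade feature | $B\cup C_{e,i-1}$, for any block $B$ of $C_{e,i}$, $i\ge1$ |
| Reservoir feature | any $k-1$ reservoir atoms, of either label |

Tests from negative pools are listed first. The number of features satisfies $\ln d=O(kL)\le L^2$.

Call a training set of size $m$ or $m-1$ *regular* if:

- every block of mean $\mu$ contains $\mu\pm\kappa\sqrt\mu$ examples;
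- no pool atom or reservoir atom occurs twice;
- the total imbalance is at most $L\sqrt m$ in absolute value.

Chernoff's inequality bounds the failure probability of the first condition by $O(L^4e^{-\kappa^2/3})$. A union bound over pairs of examples gives $O(L^4P^2/L^8+1/m)$ for the second. Chebyshev's inequality handles the third. Thus, with probability $1-o(1)$, the set $\mathcal D$ and all sets obtained from it by deleting one reservoir example are regular.

### 3.3 Greedy splitting executes the program

The *load* of an edge $e$ is the union of $F_e$ and the cascade of $e$. A spine node is *at state $q$* if the examples removed above it are exactly those in the loads of a path from the first state to $q$.

**Theorem 3.1 (Execution of the program).** Let the training set be regular, and let $v,h\ge L^3$. Then the spine of the grown tree follows a path of the program to the terminal state.

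At a state $q$ where the node has imbalance $\Delta\neq0$, it takes the edge $(q,\operatorname{sign}\Delta)$. If $\Delta=0$ and ties are broken by index, it takes $(q,+)$. The examples removed along the path occupy $o(L^3)$ leaves and cause $o(L^3)$ training errors.

*Proof.* The blocks contain $O(m^{0.6})$ examples. Lemma 3.2 therefore applies as long as only block examples have been removed.

Call a feature *quiet* at a node if it is empty there, or if $|\delta|\le s/2$ and $\delta^2/s\le k/4$. By Lemma 3.2(b), a quiet feature is not chosen when a pure feature of size at least $k-1$ exists. Regularity makes the following features quiet.

- A test whose lock is present has $|\delta|\le3\kappa^5$ and $s\ge w$.
- A switch whose ballast is present, and whose pools are both intact or both gone, has $|\delta|\le2u+O(\kappa\sqrt s)$ and $s\ge w$. Thus $\delta^2/s=O(\kappa^4)$.
- A cascade feature whose blocks are all present has $|\delta|=O(\kappa\sqrt s)$ and $s\ge u$.
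- Features of completed edges, and tests of states already left, are empty.

The root is at the first state. Suppose the spine is at a nonterminal state $q$, with $\Delta>0$. We follow it to the next state in two steps.

*Step 1: the switch.* Consider any node obtained by removing zero or more groups of $k$ examples from $A_q^-$. Its imbalance is positive. The only features that may fail to be quiet are the tests of $q$, its two switches, and the reservoir features.

The lock of $q$ is gone and $A_q^+$ is intact, so there is a pure test of size $k$. By Lemma 3.2(a,b), it rules out the quiet features, the reservoir features and the smaller tests.

The switch $F_{(q,-)}$ is also ruled out. It has size $\Theta(P)$ and imbalance at least $-O(\kappa\sqrt P)$. If it is not quiet, then $|\delta|>\sqrt{ks}/2$, so $\delta>0$ and $\delta/s\ge1/s>\Delta/N$. The two switches have the same pool examples, and $u$ is much larger than the fluctuations $O(\kappa\sqrt w)$ of their other blocks. Hence $F_{(q,+)}$ has more positives and fewer negatives than $F_{(q,-)}$, and beats it by Lemma 3.1(b).

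While $A_q^-$ has at least $k$ examples, Lemma 3.1(a) rules out the positive tests. The learner therefore removes another $k$ examples of $A_q^-$ or chooses $F_{(q,+)}$. Once fewer than $k$ remain, $F_{(q,+)}$ beats all tests of $q$ by Lemma 3.2(c). So $F_e$, with $e=(q,+)$, is eventually chosen. It contains both pools, so the resulting node does not depend on when this happens.

*Step 2: the cascade.* Now $C_{e,0}$ is gone, and the other switch of $q$ is quiet again. Suppose that the levels below $i$ are gone, the levels above $i$ are intact, and some block of level $i$ remains.

The cascade feature of that block is pure, with size $r\ge u/2>k$. It rules out the quiet features, the reservoir features and the newly unlocked tests of the next state.

The only other competitors outside level $i$ are the features of level $i+1$, when exactly one of two blocks of level $i$ is gone. They have $r$ examples of one label and $(2+o(1))r$ of the other. Thus $|\delta|/s=1/3+o(1)$ and $\delta^2/s=(1/3+o(1))r$, and Lemma 3.2(b) rules them out.

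The learner must therefore remove a block of level $i$. By induction it removes the whole cascade, and the spine is at the next state.

The case $\Delta<0$ is symmetric. If $\Delta=0$, both switches are initially quiet, so the first split is a test of size $k$. Afterwards $\Delta=\pm k$ and the same argument applies. All these tests have equal scores, so a learner that breaks ties by index removes negatives and takes $(q,+)$.

Finally, one edge removes $O(P+L)$ pure sets, which are not split further, and one impure set of $O(P)$ examples. The path has $O(L+T)=O(\kappa P)$ edges. The numbers of leaves and errors are thus $O(\kappa P^2)=o(L^3)$. In particular, neither limit can stop the learner before the terminal state. ∎

### 3.4 The label of the heavy leaf

The tree may keep growing after the program ends, and it may then be pruned. Neither step erases the output.

**Theorem 3.2 (Persistence of the output).** Under the assumptions of Theorem 3.1, if the path passes through $o_b$, then the heavy leaf of the final tree has label $b$.

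*Proof.* By symmetry, take $b=+$. The imbalance at $o_+$ is $O(L\sqrt m)$, so the imbalance at the terminal state is at least $m^{0.6}/2$.

Let $\Delta^*$ be the imbalance of the heavy leaf of the grown tree. Let $j$ be the number of spine splits that remove $k-1$ negative reservoir examples. We claim that:

- $\Delta^*>0$, and the heavy leaf contains at least $m/3$ examples;
- the allowance (1) and the number of training errors outside the heavy leaf are both $o(\Delta^*)$.

At the terminal state, all features other than reservoir features are quiet. They stay quiet while only reservoir examples are removed. By Lemmas 3.1(a) and 3.2(a,b), every spine split removes $k-1$ negative reservoir examples as long as $\Delta\le m^{0.65}$.

*Case 1: the spine ends during this period.* Then $\Delta^*\ge m^{0.6}/2+j(k-1)$. By Theorem 3.1, we have $\sum_l\sqrt{N_l}\le L^3\sqrt m+j\sqrt k$, and there are at most $L^3$ errors outside the heavy leaf. The claim follows.

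*Case 2: the imbalance exceeds $m^{0.65}$.* From then on, the $O(m^{0.6})$ block examples are too few to change its sign. While at least $k-1$ negative reservoir examples remain, Lemma 3.1 rules out every reservoir feature except those containing $k-1$ negatives.

Now suppose that fewer than $k-1$ remain, and that at most $k^2$ positive reservoir examples have been removed. The fraction of negatives in the node is then $\varepsilon=O(m^{-0.4})$. If the node is pure, the spine ends. Otherwise, some admissible feature has a fraction of negatives of at least $L^{-2}$:

- A negative reservoir example can be grouped with $k-2$ positive ones.
- A remaining pool example lies in a switch not yet used on the spine. That switch still has its ballast, so its size is between $w$ and $O(P)$.
- Any other remaining negative block is intact, being one atom. It either lies in a feature of size $O(P)$, or makes up at least a third of its own cascade feature.

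Since $\varphi''\ge1$, such a feature has
$$g\ge\tfrac s2(\delta/s-\Delta/N)^2\ge sL^{-4},\qquad \rho\ge L^{-5}/2.$$
A pure positive reservoir feature has $\rho\le g\le kH(\varepsilon)$, because its removal does not lower the impurity of the remaining examples. It is therefore beaten. Each further reservoir split must remove a negative example, so these splits remove fewer than $k^2$ examples in total. Our supposition thus holds until the spine ends.

Consequently,
$$j(k-1)\ge m^{0.65}-O(m^{0.6}),\qquad \Delta^*\ge j(k-1)-O(m^{0.6}).$$
Also $\sum_l\sqrt{N_l}\le j\sqrt k+O(m^{0.6})$, and there are $O(m^{0.6})$ errors outside the heavy leaf. The claim follows again.

It remains to consider pruning. Every feature contains $O(m^{0.6})$ training examples, so the more populous child of a spine node is always on the spine. Pruning can therefore only enlarge the heavy leaf. If its final label were negative, all positives of the original heavy leaf would be misclassified. The number of errors would rise by at least $(1-o(1))\Delta^*$, contradicting (1). ∎

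### 3.5 The effect of one deletion

Given the block counts, define the *run from $x$* as follows. A counter starts at the integer $x$ in the first state. At state $q$, the run takes $(q,+)$ if the counter is nonnegative, and $(q,-)$ otherwise. It then subtracts the imbalance of that edge's load from the counter.

Write $\operatorname{out}(x)=b$ if the run visits $o_b$. The run is *tied* if its counter equals zero at some search or walk state.

Let $\Delta_0$ be the imbalance of $\mathcal D$. Deleting a reservoir example with label $y$ leaves the block counts unchanged and replaces $\Delta_0$ by $\Delta_0-y$. Define
$$\mathcal E_+=\{\operatorname{out}(\Delta_0-y)=y\text{ for both }y\},\qquad \mathcal E_-=\{\operatorname{out}(\Delta_0-y)=-y\text{ for both }y\}.$$
Let $\mathcal U$ be the event that neither of the runs from $\Delta_0\pm1$ is tied.

**Theorem 3.3 (Sensitivity of the output).**

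(a) For $T=\lfloor\pi\lambda/128\rfloor$, some wiring satisfies $\mathbb P[\mathcal E_\pm\cap\mathcal U]\ge15/1024-o(1)$ for both signs.

(b) For $T=\lfloor\kappa\lambda\rfloor$, some wiring satisfies $\mathbb P[\mathcal E_\pm]\ge1/4-o(1)$ for both signs.

*Proof.* Choose the endpoint of every edge leaving a walk state independently and uniformly in the next layer. The block means do not depend on this choice.

*Poisson approximation.* Condition on the labels, with $m_y$ examples of label $y$ and $|\Delta_0|\le L\sqrt m$. The counts of the blocks with label $y$ are multinomial, with cell probabilities $2\mu/m$ that sum to $O(m^{-0.4})$.

The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$ (Barbour and Hall, 1984). Applying this to the total count, we may replace the counts by independent Poisson variables with means $2\mu m_y/m$, at cost $o(1)$. Changing these means to $\mu$ costs relative entropy $O(m^{0.6}L^2/m)=o(1)$.

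By Pinsker's inequality, we may therefore assume that the block counts are independent $\mathrm{Poi}(\mu)$ variables, independent of $\Delta_0$. The error is $o(1)$ uniformly in the wiring.

We reveal the counts and the wiring layer by layer. Call the run from $\Delta_0$ the *central run*, and those from $\Delta_0\pm1$ the *side runs*. Until the central counter enters $J=\{-1,0,1\}$, all three take the same edges and none is tied.

*The search.* With probability $1-o(1)$, every search edge $(q,\sigma)$ of length $n$ has load imbalance
$$\sigma a_n+O\big(u+\kappa\sqrt{a_n}+\kappa\sqrt P\big)=\sigma a_n(1+o(1)).$$
One step then changes a counter $x$ into $x'$ with $|x'|\le\max(|x|-0.9a_n,\ 1.1a_n)$. Four steps reduce the bound $4.4a_n$ to $1.1a_n=4.4a_{n-2}$. The first $a_n$ is at least $L\sqrt m$, and the last is below $4L$. Hence the central run enters the walk with a counter $X_0$ satisfying $|X_0|\le5L$.

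Each search load contains a fresh Poisson count with mean of order $a_n$. So the probability that the central counter visits $J$ up to this point is $O(m^{-1/2}+\sum_na_n^{-1/2})=o(1)$.

*The walk.* Every walk load has mean $\lambda/2$ of each label. Whichever edges a run takes, its increments are therefore independent differences of two independent $\mathrm{Poi}(\lambda/2)$ variables. The probability of displacement $x$ in $t$ steps is
$$p_t(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda t(1-\cos\theta)}\cos(x\theta)\,d\theta .$$
By Laplace's method and $1-\cos(x\theta)\le x^2\theta^2/2$, uniformly in $t\ge1$,
$$p_t(0)=\frac{1+o(1)}{\sqrt{2\pi\lambda t}},\qquad \Big(1-O\Big(\frac{x^2}{\lambda t}\Big)\Big)p_t(0)\le p_t(x)\le p_t(0).$$
Put $\gamma=\sqrt{2T/(\pi\lambda)}$. Since $L^2=o(\lambda T)$,
$$\sum_{t=1}^Tp_t(x)\le(1+o(1))\gamma\ \text{ for all }x,\qquad \sum_{t=1}^Tp_t(x)=(1+o(1))\gamma\ \text{ for }|x|\le5L.\tag{3}$$
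Let $X_t$ be the central counter in layer $t$.

In (a), $\gamma=1/8+o(1)$. By the Markov property and (3), the probability that $X$ visits $J$, and does so first at 0, is at least
$$\sum_t\mathbb P[X_t=0]-\sum_{t'<t}\mathbb P[X_{t'}\in J,\ X_t=0]\ge\gamma-3\gamma^2-o(1).$$
At that moment the side counters are $-1$ and $+1$, so the side runs take different edges. By (3), each is later tied with conditional probability at most $\gamma+o(1)$. They therefore separate, and $\mathcal U$ holds, with probability at least
$$(\gamma-3\gamma^2)(1-2\gamma)-o(1)=\frac{15}{256}-o(1).$$

In (b), $\gamma\to\infty$. The expected number of visits of $X$ to zero is $(1+o(1))\gamma$. Given that there is a visit, it is at most $1+(1+o(1))\gamma$. So $X$ visits zero with probability $1-o(1)$. The side runs separate no later than this visit, because the central run lies between them for as long as they agree.

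*The output.* Two distinct edges into a walk layer have the same endpoint with probability $1/M$. Separated runs therefore meet again within the walk with probability at most $T/M=o(1)$.

We can now fix the wiring before layer $T$ so that the following event $\mathcal G$ has probability at least $15/256-o(1)$ in (a), and $1-o(1)$ in (b). The side runs leave layer $T$ by different edges, and in (a) also $\mathcal U$ holds. The last endpoints are independent fair signs $b_e$, one for each edge $e$ leaving layer $T$.

To treat $\mathcal E_+$ and $\mathcal E_-$ with one choice of signs, let $\pi_{ee'}$ be the probability that $\mathcal G$ holds and the runs from $\Delta_0-1$ and $\Delta_0+1$ leave by $e$ and $e'$, respectively. Then
$$\mathbb P[\mathcal E_\pm\cap\mathcal G]=\sum_{e\ne e'}\pi_{ee'}\,\mathbf 1[b_e=\pm1,\ b_{e'}=\mp1].\tag{4}$$
Over the random signs, (4) has mean $\mathbb P[\mathcal G]/4$. Its variance is at most the probability $\chi$ that some side run of one data set and some side run of an independent data set leave by the same edge.

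We may also require $\chi=o(1)$ when fixing the earlier wiring. To see this, consider two runs on independent data, sharing a random wiring. By the next paragraph, they take different edges in the walk with probability $1-o(1)$. They then meet again with probability at most $T/M$. So $\chi$ has expectation $o(1)$, and Markov's inequality excludes only an $o(1)$ fraction of the wirings.

For the remaining assertion, note that the two counters are independent random walks starting within $O(L)=o(\sqrt{\lambda T})$ of zero. By the central limit theorem, their rescaled values at any fixed finite set of times $\lfloor\tau T\rfloor$, $0<\tau\le1$, converge to those of two independent Brownian motions. Take $n$ such times with successive ratios tending to infinity. The probability that the two Brownian motions have equal signs at all of them tends to $2^{-n}$. Since $n$ is arbitrary, the counters have opposite signs at some time with probability $1-o(1)$.

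Chebyshev's inequality now gives a choice of signs for which both probabilities in (4) equal $\mathbb P[\mathcal G]/4+o(1)$. ∎

## 4 Lower bounds on the error of the leave-one-out estimate

We now combine the three theorems with the probability of the heavy leaf.

**Theorem 4.1 (Failure of leave-one-out for greedy trees).** For every sufficiently large $m$, there is a distribution with $\ln d\le(\ln m)^2$ that has the following property. Every greedy learner with limits $(\ln m)^3\le v,h\le\infty$ satisfies $|R_{gen}-1/2|\le m^{-1/3}$ almost surely, and
$$\mathbb P\big[R_{loo}\le m^{-1/3}\big]\ge\frac1{70},\qquad \mathbb P\big[R_{loo}\ge1-m^{-1/3}\big]\ge\frac1{70}.$$
For learners that break ties by index, there is such a distribution with $1/70$ replaced by $1/4-o(1)$. For learners with $v\le(\ln m)^4$, both statements hold with $d=\exp(O((\ln\ln m)^6))=m^{o(1)}$.

*Proof.* Use the distribution of Section 3.2, with the wiring from Theorem 3.3(a).

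The blocks have total probability $O(m^{-0.4})$. A spine has fewer than $m$ splits, and each removes fewer than $k$ reservoir atoms. So the heavy leaf of every tree that the learner can output has probability $1-O(m^{-0.4})$. Since the labels are balanced, $R_{gen}=1/2+O(m^{-0.4})$.

Call $i$ *ordinary* if $z_i$ is a reservoir example and lies in the heavy leaf of $f_{\mathcal D^{\setminus i}}$. As $z_i$ is independent of that tree, $i$ is ordinary with probability $1-O(m^{-0.4})$. By Markov's inequality, with probability $1-o(1)$ all but a fraction $m^{-1/3}$ of the indices are ordinary. With probability $1-o(1)$, the corresponding sets $\mathcal D^{\setminus i}$ are also all regular.

Suppose these two events and $\mathcal U$ hold. Theorems 3.1 and 3.2 give, for every ordinary $i$,
$$f_{\mathcal D^{\setminus i}}(x_i)=\operatorname{out}(\Delta_0-y_i).\tag{5}$$
On $\mathcal E_+$ all these predictions are correct, and on $\mathcal E_-$ all are wrong. Since $15/1024>1/70$, the first statement follows.

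If ties are broken by index, (5) holds without $\mathcal U$. Theorem 3.3(b) then gives the second statement.

For the last statement, shrink the reservoir to two blocks of mean $L^5$, each uniform on $\lceil L^{11}\rceil$ atoms. Put the remaining probability on two new atoms, one of each label, that belong to no feature. Keep the labels balanced. Now $\ln d=O(k\ln L)=O(\kappa^6)$.

Regularity still has probability $1-o(1)$, and Theorems 3.1 and 3.3 are unchanged. At most $vk=o(L^5)$ reservoir examples can be removed, so only Case 1 of Theorem 3.2 occurs. The argument above then applies, with $i$ called ordinary when $z_i$ is one of the two new atoms. ∎

**Corollary 4.1 (No sanity-check bound).** Consider CART, ID3 or C4.5 with at most $v=\lceil(\ln m)^3\rceil$ leaves. There is a distribution with $d=m^{o(1)}$ for which the class of such trees has VC dimension $V\le(\ln m)^4$, and
$$\mathbb P\Big[|R_{emp}-R_{gen}|\le\frac{(\ln m)^2}{\sqrt m}\Big]=1-o(1),\qquad \mathbb P\Big[|R_{loo}-R_{gen}|\ge\frac12-2m^{-1/3}\Big]\ge\frac1{35}.$$
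In particular, for no constants $a,c>0$ and no function $C$ does
$$|R_{loo}-R_{gen}|\le C(\alpha)\,(V\ln m)^a\,m^{-c}$$
hold with probability $1-\alpha$ for all $\alpha$, $m$, $d$, $v$ and all distributions.

*Proof.* There are at most $(8d)^v=\exp(O(L^3\kappa^6))$ such trees. This bounds $V$. Hoeffding's inequality and a union bound give the statement about $R_{emp}$. The statement about $R_{loo}$ follows from Theorem 4.1, and it contradicts the displayed bound at $\alpha=1/100$. ∎

**Corollary 4.2 (Mean squared error and hypothesis stability).** On the second distribution of Theorem 4.1, every greedy learner with $v,h\ge(\ln m)^3$ that breaks ties by index satisfies
$$\mathbf E\big[(R_{loo}-R_{gen})^2\big]\ge\frac18-o(1),\qquad \beta_h\ge\frac14-o(1).$$
On the first distribution, under any tie-breaking rule, the bounds are $1/140-o(1)$ and $1/70-o(1)$.

*Proof.* The squared gap is $1/4-o(1)$ on both events in Theorem 4.1. On the events used to prove that theorem, deleting a positive ordinary example and deleting a negative one give opposite heavy-leaf labels. The heavy-leaf label of $f_{\mathcal D}$ therefore differs from that of $f_{\mathcal D^{\setminus i}}$ for $(1/2-o(1))m$ indices. For each such index, the two trees disagree on a set of probability $1-o(1)$. Averaging over $i$ completes the proof. ∎

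These results have two further consequences.

- Many leaves do not imply stability. The bound $\beta_h\le1/v$ stated by Arsov et al. (2019, Theorem 3.1) does not hold for greedy trees on arbitrary distributions. Its derivation keeps the partition fixed and gives all leaves the same expected probability.
- Stability of the generalization error is not enough for trees. Every tree in our construction has error $1/2+O(m^{-0.4})$, so a deletion barely changes the error. It does change the predictions, in a way that is correlated with the deleted label.

## 5 Conclusion and future work

We showed that leave-one-out has no distribution-free accuracy guarantee for C4.5, CART or ID3 once polylogarithmically many leaves are allowed. It can report an almost perfect classifier when the classifier is no better than a coin, even though the training error is nearly exact. Greedy splitting alone reproduces the behavior of the parity rule.

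The result is asymptotic and concerns the worst case. The distribution depends on $m$, the number of features grows, and the required sample sizes are far beyond practical ones. We have not treated pruning whose penalty is itself selected by cross-validation. It would be interesting to know whether the same failure occurs with a fixed number of real-valued features. The backpropagation part of the question of Kearns and Ron is not addressed here.

## References

- Arsov, N., Pavlovski, M. and Kocarev, L. (2019). Stability of decision trees and logistic regression. arXiv:1903.00816.
- Austin, G. I., Pe'er, I. and Korem, T. (2024). Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652.
- Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95.
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* 2.
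- Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Annals of Statistics* 24.
- Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
- Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory* 25.
- Dwyer, K. and Holte, R. (2007). Decision tree instability and active learning. *ECML*.
- Hara, S. and Yoshida, Y. (2023). Average sensitivity of decision tree learning. *ICLR*.
- Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11. Conference version: *COLT* 1997.
- Kohavi, R. (1995). A study of cross-validation and bootstrap for accuracy estimation and model selection. *IJCAI*.
- Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.
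- Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.
- Quinlan, J. R. (1986). Induction of decision trees. *Machine Learning* 1.
- Quinlan, J. R. (1993). *C4.5: Programs for Machine Learning*. Morgan Kaufmann.
- Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics* 6.
- Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45.
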